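# FedSlice: The Price of a Voting Budget in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) can restrain a malicious party by giving every party a finite voting budget, as FedQV (Chu & Laoutaris, 2024) does. We determine what such a budget costs under the convexity assumptions of FedQV: all honest mini-batch losses are smooth and strongly convex with condition number $\kappa$, and they share a minimiser. Each party supplies at most $B$ stochastic gradients, each on a fresh mini-batch, and is malicious with probability at most $m\le 0.49$. Without attackers, $O(\kappa)$ gradients halve the distance to the optimum. We prove that, in dimension at least $\kappa$ and against an attacker who seizes parties adaptively, the optimal number is
$$\exp\big(\tilde\Theta(m^2\kappa/B^2)\big)$$
up to a polynomial factor, where $\tilde\Theta$ hides one factor of $\ln(B/m)$ on each side. If the malicious parties are drawn at random before training, the exponent is still $\Omega(m\sqrt\kappa/B)$, and it is $\kappa^{1-o(1)}$ for fixed $m$ and $B$. Under either attack, the smallest budget that permits polynomially many gradients is therefore $\lceil m\sqrt\kappa\rceil$ up to a logarithmic factor. The lower bounds hold for every server, even with IID honest data. The upper bound is attained by FedSlice, a protocol that is dimension-free but not computationally efficient.

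## 1 Introduction

An FL server has two natural defences against poisoning. It can watch each party for a long time, or it can limit how much any party may contribute. FedQV takes the second route. Following quadratic voting (Lalley & Weyl, 2018), it charges every update to a budget and gives no weight to parties whose budget is spent. Its Theorem 4.1 states an $O(1/T)$ rate under attack, with an error bound that improves as the budget shrinks.

**The problem.** The two defences conflict, because a party that is heard only a few times cannot be watched. The assumptions of FedQV make this conflict look harmless. All honest losses share a minimiser, so gradient noise vanishes at the optimum and the usual error floors disappear. With no attackers, SGD with step $1/L$ shrinks the distance to the optimum by a factor $1-1/\kappa$ at every step, even if each party votes only once. One might hope to improve the rate of FedQV to a comparable linear rate. We ask how much of this any budgeted protocol can achieve.

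**Our approach.** For the lower bounds we hide a sparse optimum. Each honest gradient reveals a few coordinates where the optimum is zero, and the attackers add false reports about the remaining coordinates. The combined stream is then independent of the optimum, except on exponentially rare events. For the upper bound, each of a party's $B$ gradients is made to exclude a new slice of the plausible models. These exclusions add up, while a malicious party still counts only once.

**Our contributions.** We bound the oracle complexity of budgeted Byzantine-robust SGD from both sides, for every budget and every attack rate $m\le0.49$. The lower bounds place no restriction on aggregation, memory, reputation scores or computation. The published lower bounds that we know for Byzantine-robust optimisation are either error floors or polynomial query bounds. In our setting the optimum can be found to any accuracy, yet the first factor of two can take exponentially long.

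**Our findings.** With a shared minimiser, fresh mini-batches and dimension at least $\kappa$:

- Against adaptive attacks, the exponent of the optimal cost is $m^2\kappa/B^2$ up to factors of $\ln(B/m)$. For fixed $m$ and $B$, the cost is $e^{\Theta(\kappa)}$.
- Against static attacks, the cost for fixed $m$ and $B$ is $\exp(\kappa^{1-o(1)})$.
- A budget of $\lceil m\sqrt\kappa\rceil$ gives linear convergence at a cost polynomial in $\kappa/m$. A budget of $o(m\sqrt\kappa/\ln\kappa)$ cannot.

## 2 Related Work

### 2.1 Byzantine-robust FL with Limited Participation

Alistarh et al. (2018) and Yin et al. (2018) prove polynomial lower bounds under additive gradient noise. Shi et al. (2025) obtain polynomial oracle bounds for methods built on robust aggregators. Karimireddy et al. (2021) show that a server which ignores identities suffers an error floor. Their result is the closest in spirit to ours, but it relies on noise at the optimum. Allouah et al. (2023) determine the breakdown point under a gradient dissimilarity condition that allows honest minimisers to differ. Gupta & Vaidya (2020) obtain exact recovery under redundancy when all parties stay throughout training. Novoselov et al. (2026) study the oracle complexity of federated optimisation under interpolation.

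Allouah et al. (2024) treat parties that are rarely selected. If each party averages $B$ gradients of variance $\sigma^2$, their bound and other variance-based analyses give a squared error of order $m\sigma^2/B$. With a shared minimiser, $\sigma^2$ can be of order $\kappa$ times the squared norm of the mean gradient. Such analyses therefore certify a descent direction only when $B\gtrsim m\kappa$. We lower the sufficient budget to $m\sqrt\kappa$ and show that this is optimal up to a logarithm.

### 2.2 Lower Bounds and Cutting Planes in Convex Optimisation

Our lower bounds adapt the *wall function* of Bubeck et al. (2019), which makes distant queries uninformative. Filling in a mixture to hide a parameter is standard under Huber contamination (Chen et al., 2018), and spreading the contamination over a batch is folklore. Our first family of samples resembles the product distribution for set disjointness (Babai et al., 1986). The second uses max-stability, as in Andoni (2017).

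FedSlice is a centre-of-gravity method (Levin, 1965; Newman, 1965). It uses resilience (Steinhardt et al., 2018), exponential tilting in the spirit of Eldan (2020), and the Gaussian margin argument of Langford & Shawe-Taylor (2002). Exponents quadratic in an inverse margin also appear in the running time of agnostic halfspace learning (Diakonikolas et al., 2019). There polynomially many samples suffice, whereas our barrier is information-theoretic.

## 3 Methodology

### 3.1 Federated Learning Setting

Each honest party has a distribution over mini-batch losses. **Every such loss is $L$-smooth, $\mu$-strongly convex and minimised at the same point $w^*$.** These are Assumptions A.1 and A.2 of FedQV, read for each mini-batch. Its bounds on gradient norm and variance then hold on every bounded region.

The server knows $L$, $\mu$, an attack rate $0<m\le0.49$, and a point $w^0$ and radius $R$ with $\|w^0-w^*\|\le R$. In one **vote**, it names a party and a point $w$. An honest party draws a fresh loss and returns its value and gradient at $w$. A malicious party may return anything.

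Each party casts at most $B\ge1$ votes, and the supply of parties is unlimited. We write $T$ for the total number of votes, and set
$$\kappa=L/\mu,\qquad s=m^2\kappa/B^2 .$$

We consider two kinds of attack.

- **Static.** Before training, each party is made malicious independently with probability at most $m$.
- **Adaptive.** The attacker may seize a party at any time, even after seeing the loss it has just drawn. Given everything that happened before the party's first draw, the probability that it is ever seized is at most $m$.

In FedQV with fixed budgets, each selection of a party costs it at least one credit or empties its budget. With $B_0$ initial credits and $E$ local SGD steps on fresh mini-batches, FedQV fits this model with $B=\lceil B_0\rceil E$, provided exhausted parties are dropped. Corollary 4.3 covers protocols that keep listening to them or refill their budgets.

### 3.2 Hiding the Optimum

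Fix integers $r\ge1$ and $M\ge16$, and split $d=rM$ coordinates into $r$ blocks of size $M$. Let $X$ contain one uniform coordinate from each block, chosen independently. The optimum is $x=M\mathbf 1_X$, with $w^0=0$ and $R^2=\|x\|^2=rM^2$.

The construction has three further parameters: $a\ge1$, $G\ge a/\sqrt d$ and $h\in(0,1]$.

**The wall.** Define
$$W(w)=a\Big(\frac{\|(\mathbf 1-w)_+\|}{\sqrt d}-\frac14\Big)=\max_{v\ge0,\ \|v\|\le1}a\Big(\frac{\langle v,\mathbf 1-w\rangle}{\sqrt d}-\frac14\Big).$$
Call such a vector $v$ *admissible* if $\langle v,\mathbf 1-x\rangle\le\sqrt d/4$. Let $W_x$ be the same maximum over admissible $v$ only. Then $W_x\le W$ and $W_x(x)\le0$.

**The losses.** A *clue* is a nonnegative, convex, $G$-Lipschitz function $D$. It is *true* if $D(x)=0$. Put $U_D=\max\{W,D\}$, $\mu_0=h/(4R^2)$ and $\eta=h/(8G^2)$, and define
$$F_D(w)=U_D(w)+\tfrac{\mu_0}2\|w\|^2,$$
$$F_{D,x}(w)=\max\{W_x(w),\,D(w),\,\mu_0\langle x,x-w\rangle\}+\tfrac{\mu_0}2\|w\|^2 .$$
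Let $\ell_D$ and $\ell_{D,x}$ be their Moreau envelopes with parameter $\eta$.

An honest party draws a random true clue and uses $\ell_{D,x}$. The *decoy* $\ell_D$ does not refer to $x$, but it gives the same reply at almost every query the server makes.

### 3.3 FedSlice: One Slice per Vote

FedSlice runs in phases, each of which halves the radius $R$. Shift coordinates so that the current model is $0$. For $P$ phases and failure probability $\delta$, set
$$\gamma=\frac R{4\sqrt\kappa},\qquad q=\frac{2.03\,m}B,\qquad \tau=\frac{\gamma^2}{2\cdot800^2\,q^2\ln(200/q)},\qquad \beta=\Big(\frac m{100}\Big)^2e^{-8R^2/\tau},$$
$$H=2\cdot10^6+2\ln\frac{\kappa B}{m\beta},\qquad \sigma^2=\frac{\gamma^2}{8H},\qquad A=\frac{2R^2}{\sigma^2}=256\kappa H,$$
$$I=\frac{2A}\beta,\qquad n=\Big\lceil\frac{120000}m\ln\frac{PI}\delta\Big\rceil .$$
The numbers $\beta,H,A,I,n$ do not depend on $R$. Let $\pi=\mathcal N(0,\sigma^2\mathrm{Id})$, and let $\pi_V$ be $\pi$ conditioned on a set $V$.

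The server normalises each reported gradient to a unit vector $g$, using a fixed unit vector if the report is zero. A point $u$ *agrees* with the vote $g$ cast at $z$ if
$$\langle g,z-u\rangle\ge\|z-u\|/\sqrt\kappa. \tag{1}$$

**Algorithm 1: one phase of FedSlice.** Start with $V$ equal to the whole space. While $\pi(V)\ge e^{-A}$, repeat:

1. **Tilt.** Let $\theta$ maximise $\ln\int e^{\langle\theta,u\rangle}d\pi_V-\tau\|\theta\|^2/2$. Let $\nu$ be the probability measure proportional to $e^{\langle\theta,u\rangle}d\pi_V$.
2. **Slice.** Take the next $n$ unused parties as a *committee*. For each member in turn, let $Y_1$ be the whole space, and for $t=1,\dots,B$:
   - request a vote $g_t$ at $z_t=\mathbb E_\nu[u\mid Y_t]$;
   - choose $c_t$ so that $K_t=Y_t\cap\{u:\langle g_t,u\rangle>c_t\}$ has $\nu(K_t)=q$;
   - set $Y_{t+1}=Y_t\setminus K_t$.

   This member *strikes* the points of $K_1\cup\dots\cup K_B$.
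3. **Count.** Remove from $V$ every point struck by more than $2.02\,mn$ members.

After the loop, call $u$ a *candidate* if $\|u\|\le R$ and, in every committee, at most $1.005\,mn$ members cast a vote with which $u$ disagrees. Output any candidate, or $0$ if there is none.

The set $V$ does not track the optimum itself. It tracks possible midpoints of two distant candidates, so exhausting it forces all candidates to be close together.

## 4 Theoretical Analysis

Theorem 4.1 limits every budgeted protocol, and Theorem 4.4 shows that FedSlice nearly meets the limit. All statements are in the setting of Section 3.1, and $c,c',C$ denote positive absolute constants. The proofs are in Appendix A.

### 4.1 Lower Bounds

**Theorem 4.1.** *Let the dimension be at least $\kappa$. Consider any server, possibly randomised, that has budget $B$, uses at most $T$ votes and outputs $\hat w$. In each case below there are an attack and an instance, with identically distributed honest parties, such that*
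$$\Pr\big[\|\hat w-w^*\|\le R/2\big]\le4(T+1)e^{-\Phi}.$$

*(a) The attack is adaptive and $\Phi=c\,s/\ln(B/m)$.*

*(b) The attack is static and $\Phi=c\sqrt s$.*

*(c) The attack is static and $\Phi=c_p(m/B)^p\kappa^{p/(p+2)}$, where $p\ge1$ is any integer and $c_p>0$ depends only on $p$.*

**Remark 4.2.** An output farther than $R/2$ from $w^*$ has excess loss at least $\mu R^2/8$. Hence, for fixed $B$ and $m>0$, no protocol guarantees expected excess loss $\mathrm{poly}(\kappa)\,LR^2/T$, or any other polynomial rate with such a prefactor, however many parties it may recruit.

The bound stated for FedQV also grows with the population size $N$. Under random selection, some dependence on $N$ is unavoidable even without budgets.

**Corollary 4.3.** *Let the dimension be at least $\kappa$. Suppose there is no budget, and each round draws $\mathcal C$ of $N\ge2$ parties uniformly and independently of the past, each of which casts $E$ votes. Let $b=\lfloor c'm\sqrt\kappa/\ln(N\kappa)\rfloor$, and assume $b\ge E\log_2(10N)$. For every server whose rounds comprise at most $Nb/6$ votes, some instance and static attack give $\Pr[\|\hat w-w^*\|\le R/2]\le1/5$.*

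### 4.2 Convergence

**Theorem 4.4.** *Let $P\ge1$ be an integer and $\delta\in(0,1)$. In every dimension and under either attack, $P$ phases of FedSlice return a point within $2^{-P}R$ of $w^*$ with probability at least $1-\delta$. The number of votes is at most*
$$\frac{C\kappa BP}{m^3}\,\ln^2\!\Big(\frac{\kappa BP}{m\delta}\Big)\exp\!\Big(C\,s\ln\frac Bm\Big).$$

Let $T^*$ be the least number of votes with which some server reaches distance $R/2$ with probability at least $2/3$ on every instance. The two theorems give the following.

**Corollary 4.5.** *Let the dimension be at least $\kappa$. Against adaptive attacks,*
$$\frac{c}{\ln(B/m)}\cdot\frac{m^2\kappa}{B^2}-2\ \le\ \ln(T^*+1)\ \le\ C\ln\frac Bm\cdot\frac{m^2\kappa}{B^2}+C\ln\frac{\kappa B}m .$$
*Against static attacks, the same upper bound holds and $\ln(T^*+1)\ge c\,m\sqrt\kappa/B-2$. For fixed $m$ and $B$, as $\kappa\to\infty$, $\ln T^*$ is $\Theta(\kappa)$ in the adaptive case and $\kappa^{1-o(1)}$ in the static case.*

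**Remark 4.6.** If $B\ge m\sqrt\kappa$, FedSlice can use just $\lceil m\sqrt\kappa\rceil$ votes per party, and then $T^*\le\mathrm{poly}(\kappa/m)$. If $B=o(m\sqrt\kappa/\ln\kappa)$, then $T^*$ is superpolynomial even under static attacks.

**Remark 4.7.** Both exponents depend on $m$ and $B$ only through $m/B$. In this sense, a budget of $B$ votes is worth the same as dividing the attack rate by $B$.

## 5 Conclusion

With a shared minimiser and fresh mini-batches, a budgeted protocol can converge linearly under attack, but its cost in high dimension is exponential in $m^2\kappa/B^2$, up to logarithms, against adaptive attackers. Budgets should therefore grow with the square root of the condition number, whichever aggregation rule is used.

We leave open the logarithmic factors and the exact static exponent when $B/m$ grows with $\kappa$. Our lower bounds do not cover parties that reuse one mini-batch at several points. FedSlice establishes what is possible in number of votes, and we make no claim about its running time or its compatibility with secure aggregation.

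## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.
- Y. Allouah et al. Byzantine-robust federated learning: impact of client subsampling and local updates. ICML, 2024.
- A. Andoni. High frequency moments via max-stability. ICASSP, 2017.
- L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. FOCS, 1986.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.
- T. Chu, N. Laoutaris. FedQV: leveraging quadratic voting in federated learning. arXiv:2401.01168, 2024.
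- I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS, 2019.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
- N. Gupta, N. Vaidya. Fault-tolerance in distributed optimization: the case of redundancy. PODC, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- S. Lalley, E. G. Weyl. Quadratic voting: how mechanism design can radicalize democracy. AEA Papers and Proceedings, 2018.
- J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.
- A. Levin. On an algorithm for the minimization of convex functions. Soviet Math. Doklady, 1965.
- D. Newman. Location of the maximum on unimodal surfaces. J. ACM, 1965.
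- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.

## A Proof of Theoretical Analysis

### A.1 Standard Facts

We use three facts from convex analysis (Beck, 2017).

**(F1)** Let $F$ be finite and $\mu_0$-strongly convex. Its Moreau envelope $\ell(w)=\min_u\{F(u)+\|u-w\|^2/(2\eta)\}$ is $1/\eta$-smooth and $\mu_0/(1+\eta\mu_0)$-strongly convex, and has the same minimiser as $F$. The minimum is attained at the unique *proximal point* $\tilde w$ with $(w-\tilde w)/\eta\in\partial F(\tilde w)$, and $\nabla\ell(w)=(w-\tilde w)/\eta$.

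**(F2)** The subdifferential of a maximum of finitely many finite convex functions is the convex hull of the subdifferentials of those attaining the maximum.

**(F3)** If $\ell$ is $L$-smooth, $\mu$-strongly convex and minimised at $w^*$, then $\langle\nabla\ell(z),z-w^*\rangle$ is at least $\mu\|z-w^*\|^2$ and at least $\|\nabla\ell(z)\|^2/L$.

We also use the Chernoff bounds for a sum $S$ of independent $[0,1]$-valued variables:
$$\Pr[S\ge(1+\epsilon)\mathbb ES]\le e^{-\epsilon^2\mathbb ES/3}\quad(0<\epsilon\le1),\qquad \Pr[S\ge t]\le2^{-t}\quad(t\ge6\,\mathbb ES).$$
For a sum of $J$ values in $[0,1]$ sampled without replacement, $\Pr[S\le\mathbb ES-\epsilon J]\le e^{-2\epsilon^2J}$ (Hoeffding, 1963).

### A.2 Proof of Theorem 4.1 and Corollary 4.3

#### A.2.1 Lemmas

Put $\rho=m/(2B)<1/4$. For a query $w$, write $w'=w/(1+\eta\mu_0)$. Call a clue $D$ *low at $w$* if $U_D(w')<h$. Let $v(u)$ be $(\mathbf 1-u)_+$ normalised to unit length, or $0$ if that vector is zero.

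If at least half the coordinates of $w'$ are at most $1/2$, then
$$W(w')\ge a\big(1/\sqrt8-1/4\big)\ge a/10. \tag{2}$$

**Lemma A.1.** *A fixed $v\ge0$ with $\|v\|\le1$ is inadmissible with probability at most $e^{-r/32}$. A fixed point lies within $R/2$ of $x$ with probability at most $2^{-r}$.*

**Lemma A.2.** *Let $D$ be a clue and $w$ a query.*

*(i) The point $\tilde w=w-\eta\nabla\ell_D(w)$ satisfies $\|\tilde w-w'\|\le\eta G$.*

*(ii) If $D$ is true, then $\ell_{D,x}$ is minimised at $x$ and has condition number at most $\kappa_0=1+32G^2R^2/h^2$.*

*(iii) If $D$ is true and not low at $w$, and $v(\tilde w)$ is admissible, then $\ell_{D,x}$ and $\ell_D$ have the same value and gradient at $w$.*

**Lemma A.3.** *For each $x$, let $\mathcal P_x$ be a law on true clues, from which all honest parties draw. Define the sub-probability measure*
$$P_{x,w}(\cdot)=\Pr_{D\sim\mathcal P_x}\big[D\text{ is not low at }w,\ (\ell_D(w),\nabla\ell_D(w))\in\cdot\,\big].$$
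*Suppose that for every $w$ there is a probability law $Q_w$, not depending on $x$, such that:*

*(i) $(1-\rho)P_{x,w}\le Q_w$ with probability at least $1-\epsilon_1$ over $x$;*

*(ii) for every $x$, a clue from $\mathcal P_x$ is low at $w$ with probability at most $\epsilon_2$.*

*Then, for every server using at most $T$ votes, some $x$ and some static attack give*
$$\Pr[\|\hat w-x\|\le R/2]\le(T+1)(\epsilon_1+\epsilon_2+e^{-r/32}).$$
*If $\epsilon_2\le\rho$, an adaptive attack gives the same bound without the term $\epsilon_2$.*

**Lemma A.4.** *For all integers $r,J\ge1$, the hypotheses of Lemma A.3 can be met with $\epsilon_1=0$, $\epsilon_2=2e^{-J/8}$ and $d\le\kappa_0\le C_0\,rJ/\rho^2$, where $C_0$ is absolute.*

**Lemma A.5.** *For all integers $p,k\ge1$, they can be met with $\epsilon_1=\epsilon_2=e^{-k}$, $r\ge32k$ and $d\le\kappa_0\le C_p\,k^{(p+2)/p}\rho^{-(p+2)}$, where $C_p$ depends only on $p$.*

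#### A.2.2 Proof of Lemmas

**Proof of Lemma A.1.** Apply $e^{-t}\le1-t+t^2/2$, valid for $t\ge0$, within each block. For $\lambda\ge0$ this gives
$$\mathbb E\,e^{-\lambda\langle v,x\rangle}\le\exp\big(-\lambda\langle v,\mathbf 1\rangle+\lambda^2M/2\big).$$
Markov's inequality with $\lambda=\sqrt d/(4M)$ bounds the probability of inadmissibility by $e^{-d/(32M)}=e^{-r/32}$.

Two values of $x$ within $R/2$ of one point are within $R$ of each other. Each block where they differ contributes $2M^2$ to their squared distance, so they coincide in at least $r/2$ blocks. A random $x$ coincides with a fixed one in that many blocks with probability at most $2^rM^{-r/2}\le2^{-r}$. ∎

**Proof of Lemma A.2.** (i) By (F1), $w=(1+\eta\mu_0)\tilde w+\eta\xi$ for some $\xi\in\partial U_D(\tilde w)$. Since $U_D$ is $G$-Lipschitz, $\|\xi\|\le G$.

(ii) At $x$, the maximum in $F_{D,x}$ equals $0$ and is attained by the linear term. Hence $0=-\mu_0x+\mu_0x\in\partial F_{D,x}(x)$. By (F1), the condition number is at most $1+1/(\eta\mu_0)=\kappa_0$.

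(iii) By (i), $U_D(\tilde w)\ge h-\eta G^2>h/2$. Admissibility gives $W_x(\tilde w)=W(\tilde w)$.

Let $y=(\mathbf 1-\tilde w)_+$. Since $x\ge0$, $-\tilde w\le y$ and $R\ge\sqrt d$,
$$\mu_0\langle x,x-\tilde w\rangle\le\frac h4\Big(1+\frac{\|y\|}{\sqrt d}\Big).$$
If $\|y\|\le\sqrt d$, this is at most $h/2$. Otherwise it is at most $\|y\|/(2\sqrt d)\le W(\tilde w)$. In both cases it is at most $U_D(\tilde w)$, so $F_{D,x}(\tilde w)=F_D(\tilde w)$.

If $W$ attains the maximum at $\tilde w$, then $y\ne0$, so $W$ is differentiable there. Its gradient is the slope of the affine function indexed by $v(\tilde w)$, and is therefore a subgradient of $W_x$. By (F2), $\partial F_D(\tilde w)\subseteq\partial F_{D,x}(\tilde w)$. Thus $\tilde w$ is also the proximal point for $F_{D,x}$, and (F1) gives the claim. ∎

**Proof of Lemma A.3.** Draw $x$ as in Section 3.2. When the inequality in (i) holds, let $N_{x,w}$ be $Q_w-(1-\rho)P_{x,w}$ normalised to a probability law. Its mass before normalisation is $\rho+(1-\rho)\Pr[\text{low}]$. When the inequality fails, put $N_{x,w}=Q_w$.

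*The attacks.* Attach to each of a party's $B$ votes an independent coin that shows heads with probability $\rho$.

The static attacker tosses all coins in advance and controls the parties with at least one head. This happens independently for each party, with probability at most $B\rho\le m$. The reply is drawn from $N_{x,w}$ on heads and is honest on tails.

The adaptive attacker tosses each coin when its vote is requested. If the coin shows heads or the fresh clue is low, it seizes the party and draws the reply from $N_{x,w}$. All other replies are honest. If $\epsilon_2\le\rho$, the conditional probability that a party is ever seized is at most $2B\rho=m$.

*A shadow run.* Use the same randomness to define shadow replies. If the inequality in (i) holds, return the decoy's reply when the coin shows tails and the clue is not low, and return the draw from $N_{x,w}$ otherwise. If the inequality fails, draw from $Q_w$.

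Given $x$ and the earlier transcript, every shadow reply has law $Q_w$. The whole transcript of the server run on shadow replies is therefore independent of $x$. By Lemma A.1, its output is within $R/2$ of $x$ with probability at most $2^{-r}$.

*Comparison.* By Lemma A.2(iii), the real and shadow runs coincide until one of the following occurs in the shadow run:

- the inequality in (i) fails at the current query;
- the clue is low, which matters only for the static attack;
- $v(w-\eta g)$ is inadmissible, where $g$ is the shadow gradient.

The pair $(w,g)$ is independent of $x$. At each vote, these events therefore have probability at most $\epsilon_1$, $\epsilon_2$ and $e^{-r/32}$. A union bound proves the claim on average over $x$, and hence for some $x$. ∎

**Proof of Lemma A.4.** Take $M=\lceil4J/\rho\rceil$, $a=1$, $G=J^{-1/2}$ and $h=1/10$. For a $J$-subset $S$ of the coordinates, let $D_S(w)=\|w_S\|/\sqrt J$, where $w_S$ is the restriction of $w$ to $S$.

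Let $Q_w$ be the law of the decoy's reply for uniform $S$. Let $\mathcal P_x$ condition $S$ on missing $X$, which makes the clue true. This event has probability at least $1-J/M\ge1-\rho$, so (i) holds for every $x$.

If at least half the coordinates of $w'$ are at most $1/2$, no clue is low, by (2). Otherwise, except with probability $e^{-J/8}$, a uniform $S$ contains at least $J/4$ coordinates where $w'$ exceeds $1/2$. In that case $D_S(w')\ge1/4>h$. Conditioning at most doubles the exceptional probability, which gives (ii).

Finally, $\kappa_0=1+3200\,rM^2/J$, which lies between $d$ and $C_0\,rJ/\rho^2$. ∎

**Proof of Lemma A.5.** Take
$$M=\lceil2^{p+2}/\rho\rceil,\quad r=100k(6M)^p,\quad a=40M,\quad G=2,\quad h=\tfrac12(4k+1)^{-1/p}.$$
Then $a/\sqrt d=40\sqrt{M/r}\le G$, and $\kappa_0=1+128\,rM^2/h^2$ satisfies the stated bounds.

*The clues.* Let $\lambda_1,\dots,\lambda_d\in(0,1]$ be independent, with
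$$\Pr[\lambda_j\le t]=\exp\big(-(t^{-p}-1)/d\big),\qquad 0<t\le1 .$$
Define
$$D_\lambda(w)=\max\Big\{0,\ \max_j\lambda_jw_j,\ \max_j2(w_j-M)\Big\}.$$
Call the functions $w\mapsto\lambda_jw_j$ the *random pieces*. Under $\mathcal P_x$, reset $\lambda_j$ to $0$ for $j\in X$. This makes the clue true.

By Lemma A.2(i), the decoy's reply at $w$ depends only on the restriction of $U_D$ to the ball of radius $\eta G$ around $w'$. On that ball, the wall and every affine piece differ from their values at $w'$ by at most $\eta G^2=h/8$. So a random piece whose value at $w'$ is at most $U_D(w')-h/4$ does not affect the reply.

*Uninformative queries.* If $\max_jw'_j\ge3M$, one of the pieces $2(w_j-M)$ exceeds all random pieces at $w'$ by at least $M$. If $\max_jw'_j<3M$ and at least half the coordinates are at most $1/2$, the wall does so, by (2). In both cases the reply is deterministic and no clue is low. Take $Q_w$ to be the corresponding point mass.

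From now on, assume that all coordinates of $w'$ are below $3M$ and that more than half exceed $1/2$.

*Condition (ii).* At least $d/2-r\ge d/4$ coordinates outside $X$ exceed $1/2$. A low clue has $\lambda_j\le2h$ on all of them. This has probability at most $(e^{-4k/d})^{d/4}=e^{-k}$.

*Condition (i).* Put
$$Z=\frac1d\sum_j(w'_j)_+^p\ge2^{-p-1},\qquad Z_X=\frac1d\sum_{j\in X}(w'_j)_+^p .$$
The variable $Z_X$ has mean $Z/M$ and is a sum of $r$ independent terms in $[0,(3M)^p/d]$. Hence
$$\Pr[Z_X>2Z/M]\le\exp\Big(-\frac{Zr}{3(3M)^p}\Big)\le e^{-k}.$$
Fix an $x$ with $Z_X\le2Z/M$.

The *record* of a clue consists of $t=U_D(w')$ and all pairs $(j,\lambda_j)$ with $\lambda_jw'_j>t/2$. When $t\ge h$, the record determines the decoy's reply. Let $\mathsf R$ be its law before the reset, and $\mathsf R_x$ its law after the reset.

Condition on the record after the reset, with $t\ge h$. The record before the reset is the same whenever the original variables satisfy $\lambda_jw'_j\le t/2$ for all $j\in X$. Those variables are independent of the conditioning, so this has probability at least $\exp(-Z_X(2/t)^p)$. Therefore, on $\{t\ge h\}$,
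$$d\mathsf R_x\le\exp(\alpha Zt^{-p})\,d\mathsf R,\qquad \alpha=2^{p+1}/M\le\rho/2. \tag{3}$$

Under $\mathsf R$, for every $t_0>0$,
$$\Pr[t\le t_0]\le\prod_j\exp\Big(-\frac{((w'_j)_+/t_0)^p-1}{d}\Big)=\exp(1-Zt_0^{-p}).$$
So $Zt^{-p}$ is stochastically at most one plus a standard exponential variable. The right-hand side of (3) thus has total mass at most
$$\frac{e^\alpha}{1-\alpha}\le\frac1{1-2\alpha}\le\frac1{1-\rho}.$$
That measure does not depend on $x$. Restrict it to $\{t\ge h\}$, normalise it, and let $Q_w$ be the resulting law of the reply. By (3), $(1-\rho)P_{x,w}\le Q_w$. ∎

#### A.2.3 Proof of Theorem 4.1

Note that $s=4\rho^2\kappa$. Apply Lemma A.3 with the following choices.

- For (a), use Lemma A.4 with $J=\lceil8\ln(2/\rho)\rceil$ and $r=\lfloor s/(4C_0J)\rfloor$. Then $\epsilon_2\le\rho$ and $J=O(\ln(B/m))$.
- For (b), use Lemma A.4 with $r=J=\lfloor\sqrt{s/(4C_0)}\rfloor$.
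- For (c), use Lemma A.5 with $k=\lfloor\rho^p(\kappa/C_p)^{p/(p+2)}\rfloor$.

If a floor is zero, the claimed bound exceeds $1$ once $c$ or $c_p$ is small enough. Otherwise the floor is at least half its argument, and Lemma A.3 gives the stated probability.

In each case $d\le\kappa_0\le\kappa$. Translating and rescaling gives the prescribed $w^0$, $R$ and $\mu$, with $L$-smooth losses. In a larger dimension, add $\frac\mu2\|\cdot\|^2$ on the extra coordinates. The server can simulate this term itself, so it gains nothing from it. ∎

#### A.2.4 Proof of Corollary 4.3

The number of rounds in which a given party is drawn is binomial with mean at most $b/(6E)$. It reaches $b/E$ with probability at most $2^{-b/E}\le1/(10N)$.

Abort the protocol if some party would cast more than $b$ votes. This gives a server with budget $b$ and changes the success probability by at most $1/10$.

Take $c'=\min\{1,c/7\}$. Then $T+1\le N\kappa$, and Theorem 4.1(b) bounds the success probability of the aborting server by $4(N\kappa)^{-6}<1/10$. ∎

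### A.3 Proof of Theorem 4.4

#### A.3.1 Lemmas

Lemmas A.6 to A.8 concern one phase and hold for arbitrary replies.

**Lemma A.6.** *Whenever $\pi(V)\ge e^{-A}$, the tilt $\nu$ exists. If $z$ is its mean, every set $K$ with $\nu(K)>0$ satisfies*
$$\big\|\mathbb E_\nu[u\mid K]-z\big\|^2\le2\tau\ln\frac1{\nu(K)},\qquad \pi_V(K)\ge\nu(K)^2e^{-8R^2/\tau}.$$

**Lemma A.7.** *All slices exist, and every $u\in K_t$ satisfies $\langle g_t,u-z_t\rangle\ge-\gamma/2$. The phase ends after at most $I$ committees.*

**Lemma A.8.** *Any two candidates are less than $R/2$ apart.*

#### A.3.2 Proof of Lemmas

**Proof of Lemma A.6.** Since $q^2\ln(200/q)\le\ln200$ and $H\ge2\cdot10^6$, we have $\tau\ge2\sigma^2$.

Let $\Lambda(\theta)=\ln\int e^{\langle\theta,u\rangle}d\pi_V$. Then $\Lambda(\theta)\le A+\sigma^2\|\theta\|^2/2$, so the smooth function $\Lambda(\theta)-\tau\|\theta\|^2/2$ has a maximiser $\theta$. At that point $z=\nabla\Lambda(\theta)=\tau\theta$. Maximality gives, for every $\xi$,
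$$\ln\mathbb E_\nu e^{\langle\xi,u\rangle}=\Lambda(\theta+\xi)-\Lambda(\theta)\le\langle\xi,z\rangle+\tau\|\xi\|^2/2. \tag{4}$$

Write $z_K=\mathbb E_\nu[u\mid K]$. Jensen's inequality and (4) give $\nu(K)e^{\langle\xi,z_K-z\rangle}\le e^{\tau\|\xi\|^2/2}$. Taking $\xi=(z_K-z)/\tau$ proves the first claim.

Taking $\xi=-\theta$ in (4) gives $\Lambda(\theta)\ge\|z\|^2/(2\tau)$. Consequently,
$$\frac{\|z\|^2}{2\sigma^2}\le\mathrm{KL}(\nu\|\pi)=\langle\theta,z\rangle-\Lambda(\theta)+\ln\frac1{\pi(V)}\le\frac{\|z\|^2}{2\tau}+A .$$
The first inequality holds because the difference of its two sides is $\mathrm{KL}(\nu\|\mathcal N(z,\sigma^2\mathrm{Id}))$. As $\tau\ge2\sigma^2$, we get $\|z\|^2\le4\sigma^2A=8R^2$.

Taking $\xi=\theta$ in (4) now gives
$$\int\Big(\frac{d\nu}{d\pi_V}\Big)^2d\pi_V=e^{\Lambda(2\theta)-2\Lambda(\theta)}\le e^{\|z\|^2/\tau}\le e^{8R^2/\tau}.$$
The Cauchy–Schwarz inequality proves the second claim. ∎

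**Proof of Lemma A.7.** We have $Bq=2.03m\le1-1/200$, and $\nu$ has a density. So slices of mass exactly $q$ exist, and $\nu(Y_t)\ge1/200$ for all $t\le B+1$.

Define $z_{B+1}$ like the other $z_t$. Since $Y_t$ is the disjoint union of $K_t$ and $Y_{t+1}$,
$$z_t-z_{t+1}=\frac q{\nu(Y_t)}\big(\mathbb E_\nu[u\mid K_t]-z_{t+1}\big).$$
Both $K_t$ and $Y_{t+1}$ have mass at least $q/200$. By Lemma A.6,
$$\|z_t-z_{t+1}\|\le400\,q\sqrt{2\tau\ln(200/q)}=\gamma/2 .$$
For $u\in K_t$ we have $\langle g_t,u\rangle>c_t\ge\langle g_t,z_{t+1}\rangle$, which proves the inequality.

Each member strikes $\nu$-mass exactly $2.03m$. Under $\nu$, the number of members who strike a point therefore has mean $2.03\,mn$, and it never exceeds $n$. Hence the points struck by more than $2.02\,mn$ members have $\nu$-mass at least $m/100$.

By Lemma A.6, each committee removes at least a fraction $\beta$ of $\pi(V)$. If committee number $k$ is convened, then $e^{-A}\le e^{-\beta(k-1)}$, so $k\le1+A/\beta\le I$. ∎

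**Proof of Lemma A.8.** Fix the transcript. Suppose that $u_1,u_2$ are candidates with $\|u_1-u_2\|\ge R/2$, and let $\bar u$ be their midpoint.

Call a member *compatible* if both candidates agree with all its votes. Each committee has at most $2.01\,mn$ other members. For a vote of a compatible member, averaging (1) gives
$$\langle g_t,z_t-\bar u\rangle\ge\frac{\|z_t-u_1\|+\|z_t-u_2\|}{2\sqrt\kappa}\ge\gamma .$$
By Lemma A.7, the corresponding slice lies in $\{u:\langle g_t,u-\bar u\rangle\ge\gamma/2\}$.

Let $\bar\pi=\mathcal N(\bar u,\sigma^2\mathrm{Id})$. A compatible member strikes $\bar\pi$-mass at most $Be^{-\gamma^2/(8\sigma^2)}=Be^{-H}$. A point removed by a committee is struck by more than $mn/100$ of its compatible members.

By Markov's inequality and $H\le e^{H/2}$, the whole phase removes $\bar\pi$-mass at most
$$I\cdot\frac{100Be^{-H}}m=51200\,\frac{\kappa B}{m\beta}\,He^{-H}\le51200\,e^{-10^6}<\frac12 .$$
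So the final set satisfies $\bar\pi(V)\ge1/2$.

Since $\int(d\bar\pi/d\pi)^2d\pi=e^{\|\bar u\|^2/\sigma^2}\le e^{A/2}$, the Cauchy–Schwarz inequality gives
$$\pi(V)\ge\tfrac14e^{-A/2}\ge e^{-A}.$$
This contradicts the stopping rule. ∎

#### A.3.3 Proof of Theorem 4.4

By Lemma A.7, the $P$ phases use at most $PI$ committees. Each is a fixed block of $n$ new parties, questioned one after another.

Under either attack, the number of members who are malicious during their own questioning is stochastically dominated by $\mathrm{Bin}(n,m)$. It exceeds $1.005\,mn$ with probability at most $e^{-mn/120000}\le\delta/(PI)$. So with probability at least $1-\delta$, this happens in no committee.

The geometric mean of the two bounds in (F3) shows that $w^*$ satisfies (1) for every honest nonzero gradient. An honest zero gradient means $z=w^*$, and then (1) holds trivially.

On the event above, $w^*$ is therefore a candidate in every phase that starts within its radius of $w^*$. By Lemma A.8, the output of that phase is within half the radius. Induction over the phases gives the error $2^{-P}R$.

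It remains to count the votes, of which there are at most $PInB$. Put $\Xi=R^2/\tau=O(s\ln(B/m))$ and $\Gamma=\ln(\kappa BP/(m\delta))$. Then
$$H=O(\Xi+\Gamma),\qquad I=O\big(\kappa m^{-2}He^{8\Xi}\big),\qquad n=O\big((\Xi+\Gamma)/m\big).$$
Multiplying these bounds and using $(1+\Xi)^2\le e^{2\Xi}$ proves the theorem. ∎
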